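\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.25in,9.6in}]{geometry}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\plim}{plim}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Group Recovery With Many Covariates: A Correction and a Short Proof for the Mahalanobis Distance Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Treatment rules based on latent groups need a reliable way of assigning patients to groups. The main theorem of \citet{langevinB} states that, with $p$ covariates, the Mahalanobis distance classifier errs with probability $O(p^{-1})$ whenever fourth moments are finite and the groups' Cholesky factors differ in a nonvanishing proportion of their entries. I show that this statement is false: the error can equal $1/4$ for every $p$, even with Gaussian covariates. I then prove the same rate for the same classifier, after adding a weak dependence condition and making the separation condition quantitative. The proof takes a few lines, because one triangular matrix controls both the mean and the variance of the difference between two distances. Neither change in the hypotheses can be omitted, and the rate is sharp. The same calculation proves the second theorem of that paper with no additional hypothesis.\\[2mm]
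\textbf{JEL Codes:} C14; C21; C38.\\
\textbf{Keywords:} Latent Groups, Misclassification, K-means, Quadratic Discriminant Analysis, Cholesky Factor.
\end{abstract}

\section{Introduction}\label{sec:1}

A policymaker who wants to tailor treatment to a patient's unobserved type must first infer that type from the patient's record. Mistakes at this stage mix patients who respond differently, and so bias the estimated treatment effects. It matters, therefore, how quickly such mistakes disappear as the record grows longer.

For example, \citet{langevinB} sorts HIV/HCV co-infected patients into groups using 146 covariates and a weighted K-means algorithm. The method rests on Theorem 1 of that paper. According to that theorem, the Mahalanobis distance classifier, evaluated at the true parameters, errs with probability $O(p^{-1})$, where $p$ is the number of covariates. The argument combines two lemmas from \citet{langevinA}, a bound on the eigenvalues of the covariance matrices, and a product formula over the competing groups.

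My first contribution is negative. \emph{The theorem is false under its stated assumptions, so it cannot be proved at its stated strength.} It fails for two separate reasons. Finite fourth moments do not prevent the covariates from being strongly dependent. In addition, two Cholesky factors can differ in many entries while the distributions differ in only two directions.

My second contribution is a short, self-contained proof of a corrected theorem. The classifier and the rate are unchanged, no moment above the fourth is needed, and the groups may still have equal means. Let $T$ be the matrix that converts covariates standardized for the true group into covariates standardized for a competing group. Because $T$ is triangular, the inequality $\log t\le t-1$ shows that the expected gap between the two distances is at least $\|T-I\|_F^2$. The same quantity controls the variance of the gap, and Chebyshev's inequality finishes the proof. No matrix is diagonalized and no limit theorem is used.

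My third contribution is a matching lower bound. For groups with equal means and comparable covariance matrices, the corrected separation condition is necessary as well as sufficient for a worst-case rate of $O(p^{-1})$.

The paper draws on three strands of literature. The closest is high-dimensional quadratic discriminant analysis, where comparing the mean of the gap with its variance is an established strategy. \citet[Theorem 2.1]{aoshima} prove consistency in a factor model, in the harder setting of estimated means. They assume that the variance terms are negligible relative to the squared mean, and they study the growth of the mean separately through trace and eigenvalue conditions (their Proposition 2.2). \citet[Proposition 3.1]{yang} obtain the limiting error from a central limit theorem, assuming independent components and bounded spectra. The simplification here is that a single quantity, read directly from the Cholesky factors, bounds both moments.

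The second strand concerns the worst-case error when only moments are specified \citep{isii,frigyik}. My first counterexample uses the device of \citet{frigyik}, who give all groups a common atom. The third strand concerns transportation inequalities. Lemma \ref{lem:1} is the affine case of the inequality of \citet{talagrand} for triangular maps \citep[see also][]{bogachev}, and its proof is the usual one specialized to matrices.

Section \ref{sec:2} sets out the notation and the original claim. Section \ref{sec:3} states the corrected theorem and its consequences. Section \ref{sec:4} gives the counterexamples and the lower bound, and Section \ref{sec:5} concludes. The proofs are in Appendix \ref{app:A}, where Sections \ref{app:A1} and \ref{app:A2} contain the entire proof of the main result.

\section{Notation and General Framework}\label{sec:2}

\subsection{Notation}

The pairs $(X_i,S_i)$, $i\in[N]=\{1,\dots,N\}$, are independent and identically distributed. Here $X_i\in\mathbb{R}^p$ is the vector of covariates and $S_i\in\mathcal{S}=\{1,\dots,\bar S\}$ is the latent group. The number $\bar S$ is fixed and each group has positive probability. The distribution may depend on $p$.

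I write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. A \emph{parameter} is a pair $\theta=(\mu,\Sigma)$ with $\mu\in\mathbb{R}^p$ and $\Sigma$ positive definite. Its \emph{Cholesky factor} is the lower triangular matrix $U$ with positive diagonal such that $\Sigma^{-1}=UU^\top$. The following objects are those of \citet{langevinB}.

\begin{definition}\label{def:1}
Let $\boldsymbol{\theta}=(\theta_1,\dots,\theta_{\bar S})$ be a list of parameters.
\begin{enumerate}[label=(\roman*)]
\item The squared Mahalanobis distance is $d(x;\theta):=(x-\mu)^\top\Sigma^{-1}(x-\mu)+\log\det\Sigma$.
\item The Mahalanobis distance classifier is $z_i^M(\boldsymbol{\theta}):=\arg\min_{s\in\mathcal{S}}d(X_i;\theta_s)$, with ties broken arbitrarily.
\item The total distance of an assignment $\mathbf{z}\in\mathcal{S}^N$ is $d^{2TM}(\mathbf{z},\boldsymbol{\theta}):=\sum_{i\in[N]}d(X_i;\theta_{z_i})$.
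\end{enumerate}
\end{definition}

\subsection{The Original Claim}

The next two assumptions restate Assumptions 7 and 8 of \citet{langevinB}.

\begin{assumption}[Finite moments]\label{ass:1}
Given $S_i=s$, the vector $X_i$ has mean $\mu_s^0$, positive definite covariance matrix $\Sigma_s^0$, and coordinates with finite fourth moments. The parameters $\theta_s^0=(\mu_s^0,\Sigma_s^0)$ are distinct.
\end{assumption}

\begin{assumption}[Entrywise differences]\label{ass:2}
For $g\ne s$, the Cholesky factors $U_s$ and $U_g$ of $\theta_s^0$ and $\theta_g^0$ differ in a proportion of their entries that does not vanish as $p\to\infty$.
\end{assumption}

Theorem 1 of that paper claims that Assumptions \ref{ass:1} and \ref{ass:2} imply
\begin{equation}\label{eq:claim}
\Pr[z_i^M(\boldsymbol{\theta}^0)\ne S_i]=O(p^{-1}).
\end{equation}

\subsection{Separation Between Groups}

The entries of $U_g-U_s$ depend on the units in which the covariates are measured, whereas the classifier does not. I therefore compare two factors through their ratio.

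\begin{definition}\label{def:2}
For parameters $\theta=(\mu,\Sigma)$ and $\tilde\theta=(\tilde\mu,\tilde\Sigma)$ with Cholesky factors $U$ and $\tilde U$, let
\[
T:=\tilde U^\top U^{-\top},\qquad b:=\tilde U^\top(\mu-\tilde\mu),\qquad \Delta(\theta,\tilde\theta):=\|T-I\|_F^2+\|b\|^2 .
\]
When $(\theta,\tilde\theta)=(\theta_s^0,\theta_g^0)$, write $T_{sg}$ and $\Delta_{sg}$, and let
\[
r_{sg}:=\frac{\Delta_{sg}}{(1+\|T_{sg}\|)^2}.
\]
\end{definition}

The matrix $T$ is upper triangular with positive diagonal, and $\Delta(\theta,\tilde\theta)=0$ only if $\theta=\tilde\theta$. One can read $r_{sg}$ as an effective number of informative covariates. For instance, if the means are equal and $U_g$ is obtained by doubling $k$ columns of $U_s$, then $r_{sg}=k/9$.

\section{Methods}\label{sec:3}

\subsection{Corrected Assumptions}

I keep Assumption \ref{ass:1}, add Assumption \ref{ass:3}, and replace Assumption \ref{ass:2} by Assumption \ref{ass:4}.

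\begin{assumption}[Weak dependence]\label{ass:3}
There is a constant $\kappa$, not depending on $p$, such that for every $s\in\mathcal{S}$ the standardized vector $\xi=U_s^\top(X_i-\mu_s^0)$ satisfies
\[
\Var[\xi^\top A\xi\mid S_i=s]\le\kappa\|A\|_F^2\quad\text{for all symmetric matrices }A.
\]
\end{assumption}

\begin{assumption}[Quantitative differences]\label{ass:4}
There is a constant $c>0$ such that $r_{sg}\ge cp$ for all $g\ne s$ and all large $p$.
\end{assumption}

Assumption \ref{ass:3} is a standard fourth-moment condition. For each fixed $p$, Assumption \ref{ass:1} already supplies a finite $\kappa$, so the only new requirement is uniformity in $p$. It holds with $\kappa=2$ for Gaussian groups, whatever their covariance matrices. More generally, it holds when the covariates are linear combinations of independent factors with bounded kurtosis (Lemma S.1 in Appendix \ref{app:S1}). \citet[Theorem 2.2]{yaskov} proves bounds of this form for weakly dependent sequences.

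Assumption \ref{ass:4} specifies how large the differences in Assumption \ref{ass:2} must be. Call the covariance matrices \emph{comparable} if $\Sigma_s^0\preceq K\Sigma_g^0$ for all $s,g$, with $K$ independent of $p$. This is equivalent to $\|T_{sg}\|^2\le K$, and Assumption \ref{ass:4} then asks only that $\Delta_{sg}/p$ stay away from zero. Since $U_g-U_s=U_s(T_{sg}-I)^\top$,
\[
\Delta_{sg}\ge\frac{\|U_g-U_s\|_F^2}{\|U_s\|^2}.
\]
For comparable matrices it is thus enough that a fixed proportion of the $p^2$ entries differ by at least a fixed multiple of $\|U_s\|/\sqrt p$. If the eigenvalues of $\Sigma_s^0$ are bounded away from zero, differences of order $p^{-1/2}$ suffice.

\subsection{Classification and Estimation}

\begin{lemma}\label{lem:1}
Let $X$ be a random vector with mean $\mu$ and covariance matrix $\Sigma$. In the notation of Definition \ref{def:2}, put $\xi=U^\top(X-\mu)$ and $D=d(X;\tilde\theta)-d(X;\theta)$. Then
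\begin{equation}\label{eq:gap}
D=\|T\xi+b\|^2-\|\xi\|^2-2\log\det T\qquad\text{and}\qquad \E[D]\ge\Delta(\theta,\tilde\theta).
\end{equation}
\end{lemma}

\begin{theorem}\label{th:1}
Let Assumptions \ref{ass:1} and \ref{ass:3} hold. For every $p$ and every $s\in\mathcal{S}$,
\begin{equation}\label{eq:main}
\Pr[z_i^M(\boldsymbol{\theta}^0)\ne s\mid S_i=s]\le\sum_{g\ne s}\frac{\kappa+4}{r_{sg}}.
\end{equation}
If Assumption \ref{ass:4} also holds, then for all large $p$,
\[
\Pr[z_i^M(\boldsymbol{\theta}^0)\ne S_i]\le\frac{(\kappa+4)(\bar S-1)}{cp}=O(p^{-1}).
\]
\end{theorem}

\begin{theorem}\label{th:2}
Let Assumption \ref{ass:1} hold with $p$ fixed. For each $N$, let $\mathbf{z}\in\mathcal{S}^N$ be an assignment, which may depend on the data.
\begin{enumerate}[label=(\roman*)]
\item Suppose that the share, sample mean and sample covariance matrix of each cluster $\{i:z_i=g\}$ converge in probability to constants $\alpha_g$, $\bar\mu_g$ and $\bar\Sigma_g$, with $\bar\Sigma_g$ positive definite. Then the parameters $\bar\theta_g=(\bar\mu_g,\bar\Sigma_g)$ minimize
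\[
Q(\boldsymbol{\theta}):=\plim_{N\to\infty}N^{-1}d^{2TM}(\mathbf{z},\boldsymbol{\theta}),
\]
and the minimizing $\theta_g$ is unique whenever $\alpha_g>0$.
\item If, after relabeling, the proportion of indices with $z_i\ne S_i$ tends to zero in probability, then these limits exist, with $\alpha_g=\Pr[S_i=g]$ and $\bar\theta_g=\theta_g^0$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:1}
Let Assumptions \ref{ass:1}, \ref{ass:3} and \ref{ass:4} hold, and let $p/N\to\infty$ as $N\to\infty$. Then, with probability tending to one, $z_i^M(\boldsymbol{\theta}^0)=S_i$ for all $i\in[N]$. In particular, let $N_s^0$ be the size of group $s$. An estimator of the treatment effect in group $s$ that has error $O_p(1/\sqrt{N_s^0})$ when computed from the true groups has the same rate when computed from the classified groups.
\end{corollary}

Theorem \ref{th:1} is the corrected form of (\ref{eq:claim}). It imposes no bound on the eigenvalues of any single covariance matrix. The bound (\ref{eq:main}) also gives consistency whenever every $r_{sg}$ tends to infinity, however slowly.

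Theorem \ref{th:2} is Theorem 2 of \citet{langevinB}. I have made explicit the division by $N$ and the existence of the limits, both of which the original proof uses. No separation or dependence condition is needed. Corollary \ref{cor:1} is the corrected form of Corollary 2 of that paper, where the rate under the true groups is likewise a hypothesis (Assumption 6 there).

\section{Counterexamples and Sharpness}\label{sec:4}

In this section there are two equally likely groups, both with mean zero, and $p\ge2$. A \emph{classifier} is any rule, possibly randomized, that guesses $S_i$ from $X_i$. It may use full knowledge of the two distributions.

\begin{proposition}\label{prop:1}
Assumptions \ref{ass:1} and \ref{ass:2} do not imply (\ref{eq:claim}). More precisely:
\begin{enumerate}[label=(\roman*)]
\item For any distinct positive definite $\Sigma_1^0$ and $\Sigma_2^0$, there are distributions satisfying Assumption \ref{ass:1} under which each covariate has kurtosis $6$ within each group and every classifier errs with probability at least $1/4$.
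\item There are Gaussian distributions satisfying Assumptions \ref{ass:1}--\ref{ass:3} under which $z_i^M(\boldsymbol{\theta}^0)$ errs with probability exactly $1/4$ in each group. At least $\lfloor p/2\rfloor^2/2$ entries of $U_2-U_1$ are $1$ or larger, all variances lie in $[1/9,18]$, and all eigenvalues of $\Sigma_1^0$ and $\Sigma_2^0$ are at most $36$.
\item For any $t=t(p)\ge2$, there are distributions satisfying Assumptions \ref{ass:1}--\ref{ass:3}, with $\Delta_{12}=\Delta_{21}=t^2$, under which every classifier errs with probability at least $1/4$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:2}
For any distinct positive definite $\Sigma_1^0$ and $\Sigma_2^0$, there are distributions satisfying Assumptions \ref{ass:1} and \ref{ass:3}, with $\kappa=7$, under which every classifier errs with probability at least
\[
\frac14\Big(1+(1+\|T_{21}\|)\sqrt{\Delta_{21}}\Big)^{-2}.
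\]
\end{proposition}

The covariance matrices in Proposition \ref{prop:1}$(i)$ are arbitrary, so no reading or strengthening of Assumption \ref{ass:2} as a condition on those matrices can rescue the original claim. The choice $U_2=2U_1$ gives $r_{12}=r_{21}=p/9$, which shows that Assumption \ref{ass:3} cannot be dropped from Theorem \ref{th:1}. Part $(ii)$ shows that Assumption \ref{ass:2} cannot stand in for Assumption \ref{ass:4}. Part $(iii)$ shows that the denominator in the definition of $r_{sg}$ cannot be removed.

Part $(ii)$ also affects the estimated treatment effects. Assign a binary treatment by a fair coin, with full adherence. Let the outcome be $1$ for treated members of group 2 and $0$ for everyone else, so that the true effects are $0$ and $1$. The differences in means within the classified groups then converge to $1/4$ and $3/4$, however fast $p$ grows. Hence Corollary 2 of \citet{langevinB} also needs corrected hypotheses.

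Finally, suppose that the covariance matrices are comparable. Theorem \ref{th:1} and Proposition \ref{prop:2}, applied with both orders of the labels, show that (\ref{eq:claim}) holds for all distributions with $\kappa=7$ \emph{if and only if} Assumption \ref{ass:4} holds. When $U_2=2U_1$, the worst-case error is of exact order $p^{-1}$, and no other classifier improves on this order.

\section{Discussion and Conclusion}\label{sec:5}

The Mahalanobis distance classifier attains the rate $O(p^{-1})$ when the standardized covariates are weakly dependent and the effective number of informative covariates is at least proportional to $p$. A long list of covariates with finite moments guarantees neither property.

Two limitations remain. First, Theorem \ref{th:1}, like the original claim, concerns the classifier at the true parameters. I make no claim about minimizing the total distance jointly over assignments and parameters, which is the subject of Corollary 1 of \citet{langevinB}. Second, the counterexamples concern the theoretical guarantee only. They do not show that the groups found in the Hepatitis C application are wrong, and I have not tested Assumptions \ref{ass:3} and \ref{ass:4} on those data.

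\begin{thebibliography}{99}

\bibitem[Aoshima and Yata(2019)]{aoshima}
Aoshima, M. and K. Yata (2019). High-dimensional quadratic classifiers in non-sparse settings. \emph{Methodology and Computing in Applied Probability} 21(3), 663--682. Results are numbered as in arXiv:1503.04549.

\bibitem[Bai and Saranadasa(1996)]{bai}
Bai, Z. and H. Saranadasa (1996). Effect of high dimension: By an example of a two sample problem. \emph{Statistica Sinica} 6(2), 311--329.

\bibitem[Bogachev et~al.(2005)]{bogachev}
Bogachev, V.~I., A.~V. Kolesnikov, and K.~V. Medvedev (2005). Triangular transformations of measures. \emph{Sbornik: Mathematics} 196(3), 309--335.

\bibitem[Frigyik and Gupta(2012)]{frigyik}
Frigyik, B.~A. and M.~R. Gupta (2012). Bounds on the Bayes error given moments. \emph{IEEE Transactions on Information Theory} 58(6), 3606--3612.

\bibitem[Isii and Taga(1978)]{isii}
Isii, K. and Y. Taga (1978). Bound on the classification error for discriminating between multivariate populations with specified means and covariance matrices. \emph{Annals of Statistics} 6(1), 132--141.

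\bibitem[Langevin(2026a)]{langevinA}
Langevin, R. (2026a). Bias-reduced estimation of finite mixtures: An application to latent group structures in panel data. arXiv:2601.20197.

\bibitem[Langevin(2026b)]{langevinB}
Langevin, R. (2026b). Policy learning with observational data: The case of Hepatitis C treatment for HIV/HCV co-infected patients. arXiv:2605.16593.

\bibitem[Talagrand(1996)]{talagrand}
Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geometric and Functional Analysis} 6(3), 587--600.

\bibitem[Yang and Cheng(2018)]{yang}
Yang, Q. and G. Cheng (2018). Quadratic discriminant analysis under moderate dimension. arXiv:1808.10065.

\bibitem[Yaskov(2015)]{yaskov}
Yaskov, P. (2015). Variance inequalities for quadratic forms with applications. arXiv:1511.02723.

\end{thebibliography}

\appendix
\section{Appendix - Proofs}\label{app:A}

\subsection{Proof of Lemma \ref{lem:1}}\label{app:A1}
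\begin{proof}
We have $\tilde U^\top(X-\tilde\mu)=T\xi+b$ and $\det\tilde\Sigma/\det\Sigma=(\det T)^{-2}$, which gives the formula for $D$. The vector $\xi$ has mean $0$ and covariance matrix $I$, and $T$ is triangular with positive diagonal. Therefore
\[
\E[D]=\|T\|_F^2+\|b\|^2-p-2\sum_{l=1}^p\log T_{ll}
=\Delta(\theta,\tilde\theta)+2\sum_{l=1}^p\big(T_{ll}-1-\log T_{ll}\big).
\]
Each term of the last sum is nonnegative.
\end{proof}

\subsection{Proof of Theorem \ref{th:1}}\label{app:A2}
\begin{proof}
Condition on $S_i=s$, fix $g\ne s$, and apply Lemma \ref{lem:1} to $D=d(X_i;\theta_g^0)-d(X_i;\theta_s^0)$. Up to an additive constant, $D$ equals $\xi^\top(T^\top T-I)\xi+2b^\top T\xi$. The identity $T^\top T-I=T^\top(T-I)+(T-I)^\top$ gives
\begin{equation}\label{eq:frob}
\|T^\top T-I\|_F\le(1+\|T\|)\,\|T-I\|_F .
\end{equation}
By the triangle inequality for standard deviations, Assumption \ref{ass:3}, and the Cauchy--Schwarz inequality,
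\[
\sqrt{\Var[D]}\le(1+\|T\|)\big(\sqrt\kappa\,\|T-I\|_F+2\|b\|\big)\le(1+\|T\|)\sqrt{(\kappa+4)\Delta_{sg}}.
\]
Since $\E[D]\ge\Delta_{sg}>0$, Chebyshev's inequality yields
\[
\Pr[D\le0]\le\frac{\Var[D]}{\Delta_{sg}^2}\le\frac{\kappa+4}{r_{sg}}.
\]
A misclassification requires $D\le0$ for some $g\ne s$, so summing over $g$ proves (\ref{eq:main}). Averaging over $s$ and using $r_{sg}\ge cp$ proves the second assertion.
\end{proof}

\subsection{Proof of Theorem \ref{th:2}}
\begin{proof}
$(i)$ The function $d(\cdot\,;\theta_g)$ is a quadratic polynomial, so its average over cluster $g$ is a continuous function of that cluster's first two sample moments. Hence $Q(\boldsymbol{\theta})=\sum_g\alpha_g\E[d(W_g;\theta_g)]$, where $W_g$ is any random vector with mean $\bar\mu_g$ and covariance matrix $\bar\Sigma_g$. By Lemma \ref{lem:1},
\[
Q(\boldsymbol{\theta})-Q(\bar{\boldsymbol{\theta}})\ge\sum_{g\in\mathcal{S}}\alpha_g\,\Delta(\bar\theta_g,\theta_g),
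\]
and $\Delta(\bar\theta_g,\theta_g)>0$ unless $\theta_g=\bar\theta_g$.

$(ii)$ Let $f$ be a polynomial of degree at most two, so that $\E[f(X_i)^2]<\infty$. By the Cauchy--Schwarz inequality and the law of large numbers,
\[
\Big|\frac1N\sum_i\big(\one[z_i=g]-\one[S_i=g]\big)f(X_i)\Big|^2
\le\Big(\frac1N\sum_i\one[z_i\ne S_i]\Big)\Big(\frac1N\sum_i f(X_i)^2\Big)\longrightarrow0
\]
in probability. Thus $N^{-1}\sum_i\one[z_i=g]f(X_i)$ converges in probability to $\E[\one[S_i=g]f(X_i)]$. Taking $f(x)=1$, $x_k$ and $x_kx_l$ gives the stated limits.
\end{proof}

\subsection{Proof of Corollary \ref{cor:1}}
\begin{proof}
By Theorem \ref{th:1} and a union bound, some observation is misclassified with probability $O(N/p)=o(1)$. Outside this event, the two versions of the estimator coincide.
\end{proof}

\subsection{Proof of Proposition \ref{prop:1}}
\begin{proof}
In each example, $X_i=U_{S_i}^{-\top}\xi$, where $\xi$ is independent of $S_i$ and has mean $0$, covariance matrix $I$ and finite fourth moments. Assumption \ref{ass:1} then holds. On the event $F=\{U_1^{-\top}\xi=U_2^{-\top}\xi\}$, which depends only on $\xi$, the vector $X_i$ is independent of $S_i$. Every classifier therefore errs with probability at least $\Pr[F]/2$.

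$(i)$ Take $\xi=\sqrt2\,BZ$, where $Z\sim N(0,I)$ and $B$ is an independent Bernoulli$(1/2)$ variable. Within each group, every covariate has kurtosis $4\cdot\frac12\cdot3=6$. Moreover, $\Pr[F]\ge\Pr[B=0]=1/2$.

The other two examples share a construction. Let $m=\lfloor p/2\rfloor$, let $e_1,\dots,e_p$ be the standard basis, and define the orthonormal vectors
\[
u=m^{-1/2}(e_1+\dots+e_m),\qquad v=m^{-1/2}(e_{m+1}+\dots+e_{2m}).
\]
Let $L$ be the matrix with ones on and below the diagonal and zeros above it. For $t\ge2$, set
\[
U_1=L,\qquad U_2=L(I+tvu^\top).
\]
Both matrices are lower triangular with unit diagonal. For $1\le j,k\le m$, entry $(m+k,j)$ of $U_2-U_1$ equals $tk/m$, which is at least $1$ when $k\ge m/2$. There are at least $m^2/2$ such entries, so Assumption \ref{ass:2} holds. Since $u^\top v=0$,
\[
T_{12}=I+tuv^\top,\qquad T_{21}=I-tuv^\top,\qquad \Delta_{12}=\Delta_{21}=t^2 .
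\]

$(ii)$ Take $t=2$ and $\xi\sim N(0,I)$. Lemma S.1 gives Assumption \ref{ass:3} with $\kappa=2$. The variables $\eta_1=u^\top\xi$ and $\eta_2=v^\top\xi$ are independent standard normals. By (\ref{eq:gap}), the distance to the wrong group minus the distance to the true group is
\[
D=\|\xi\pm2\eta_2u\|^2-\|\xi\|^2=4\eta_2(\eta_2\pm\eta_1),
\]
with the upper sign in group 1 and the lower sign in group 2. Ties have probability zero, and $D<0$ exactly when $|\eta_1|>|\eta_2|$ and $\pm\eta_1\eta_2<0$. These two events are independent and each has probability $1/2$, so the error is $1/4$.

It remains to check the bounds on the covariance matrices. We have $L^{-1}e_l=e_l-e_{l+1}$, with $e_{p+1}=0$, so $\|L^{-1}e_l\|^2\in\{1,2\}$ and $\|L^{-1}\|\le2$. Also $U_2^{-1}=(I-2vu^\top)L^{-1}$, where $I-2vu^\top$ and its inverse both have norm at most $3$. Hence each variance $\|U_s^{-1}e_l\|^2$ lies in $[1/9,18]$, and $\|\Sigma_s^0\|=\|U_s^{-1}\|^2\le36$.

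$(iii)$ Let $\varepsilon_1,\dots,\varepsilon_p$ be independent, taking the values $0,\sqrt2,-\sqrt2$ with probabilities $\frac12,\frac14,\frac14$. Take $\xi=R\varepsilon$, where $R$ is an orthogonal matrix with first column $v$. Lemma S.1 again gives $\kappa=2$. Since $U_2^{-\top}=U_1^{-\top}(I-tuv^\top)$ and $v^\top\xi=\varepsilon_1$, we have $\Pr[F]=\Pr[\varepsilon_1=0]=1/2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:2}}
\begin{proof}
Put $H=U_1^\top\Sigma_2^0U_1-I=T_{21}T_{21}^\top-I$, $h=\|H\|_F$, and $w=(1+h)^{-2}$. Inequality (\ref{eq:frob}), applied to $T_{21}^\top$, gives $h\le(1+\|T_{21}\|)\sqrt{\Delta_{21}}$. It therefore suffices to force an error of at least $w/4$. Let $\xi=U_1^\top X_i$ have distribution $P_s$ in group $s$, where
\[
P_2=N(0,I+H),\qquad P_1=\frac{w}{1+w}\,P_2+\frac1{1+w}\,N(0,I-wH).
\]
This is well defined because $\|wH\|\le h/(1+h)^2\le1/4$. The covariance matrix of $P_1$ is $I$, so $X_i$ has covariance matrix $\Sigma_s^0$ in group $s$.

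Group 2 is Gaussian and satisfies Assumption \ref{ass:3} with constant $2$. For group 1, Lemma S.1 shows that $\xi^\top A\xi$ has variance at most $2\|C\|^2\|A\|_F^2$ under $N(0,C)$. The means of $\xi^\top A\xi$ under the two components of $P_1$ differ from $\tr A$ by $\tr(AH)$ and $-w\tr(AH)$. By the law of total variance,
\[
\Var_{P_1}[\xi^\top A\xi]\le\big(2w(1+h)^2+2(5/4)^2\big)\|A\|_F^2+w\big(\tr(AH)\big)^2\le7\|A\|_F^2,
\]
where the last step uses $|\tr(AH)|\le h\|A\|_F$ and $wh^2\le1$.

Finally, $P_1\ge(w/2)P_2$ as measures. If a classifier answers ``1'' with probability $a$ under $P_2$, its error is at least $\frac12\big(a+\frac w2(1-a)\big)\ge w/4$.
\end{proof}

\subsection{Lemma S.1}\label{app:S1}
The following classical computation covers the factor model of \citet{bai} with independent factors. It is not used in the proof of Theorem \ref{th:1}.

\medskip\noindent
\textit{Suppose that, given $S_i=s$, we have $X_i=\mu_s^0+\Gamma_s\varepsilon$, where $\Gamma_s$ is a $p\times q$ matrix with $\Gamma_s\Gamma_s^\top=\Sigma_s^0$. Suppose that the coordinates of $\varepsilon$ are independent, with mean $0$, variance $1$ and fourth moment at most $M$. Then Assumption \ref{ass:3} holds with $\kappa=\max\{2,M-1\}$.}

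\begin{proof}
Write $\xi=G\varepsilon$ with $G=U_s^\top\Gamma_s$. Since $GG^\top=I$, the matrix $C=G^\top AG$ satisfies $\|C\|_F=\|A\|_F$. The variables $\varepsilon_k^2$ and $\varepsilon_k\varepsilon_l$, $k<l$, are pairwise uncorrelated. Therefore
\[
\Var[\xi^\top A\xi]=\Var[\varepsilon^\top C\varepsilon]=\sum_kC_{kk}^2\big(\E[\varepsilon_k^4]-1\big)+4\sum_{k<l}C_{kl}^2\le\max\{2,M-1\}\,\|A\|_F^2 .\qedhere
\]
\end{proof}

\end{document}
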